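# Gradient Tracking and Momentum Cannot Share Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** EXTRA, NIDS, DIGing and the unified gradient tracking method UGT store two vectors per agent, which is enough for Nesterov acceleration on a single machine. We determine what two vectors can achieve over a network, allowing arbitrary time-varying linear updates and any number of communication rounds per iteration. We prove that every exact two-vector method reduces to plain gradient descent when the local functions coincide. For condition number $\kappa$, the best exponent $\tau$ in a gradient complexity $O(\kappa^{\tau}\log(1/\varepsilon))$ is then shown to be exactly $\log_{1+\sqrt2}2\approx0.7864$. Gradient tracking with scheduled step-sizes attains it. Three vectors are necessary and sufficient for the exponent $1/2$.

## I. Introduction

Suppose that $n\ge2$ agents, connected by a digraph, want to solve

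$$\min_{x\in\mathbb R^m}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{P1}$$

where agent $i$ can evaluate only $\nabla f_i$. For smooth $f_i$ and strongly convex $F$, linear convergence is known, under various further assumptions, for EXTRA [1], DIGing [2], [3], NIDS [4] and Exact diffusion [5]. Li and Su [6] collect these methods in one family, UGT, and argue that they work for the same reason: each tracks the global gradient, explicitly or implicitly. All of them can be run with two stored vectors per agent. Accelerated methods such as [7], [8] store more.

This raises two questions. Must every exact method pay for tracking? And can one vector serve both as a tracker and as momentum?

For constant coefficients, transfer functions give the answers. Sundararajan, Van Scoy and Lessard [9] exclude one-vector methods and give a canonical form for two-vector methods. Van Scoy and Lessard [10] factor every time-invariant method into an optimizer and a consensus estimator.

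Time-varying coefficients are much more powerful. Step-size schedules alone fully accelerate gradient descent on quadratics [11], and the silver schedule of Altschuler and Parrilo [12] partly accelerates it on all smooth convex functions. A time-varying method could also use its second vector for tracking at some times and for momentum at others. Transfer functions do not apply to such methods, and quadratic problems cannot reveal their limits (Remark 3).

We answer both questions for arbitrary time-varying coefficients. The contributions are as follows.

1. Every exact linear method, with any amount of memory, has a tracking structure. At each time, either one direction of its memory is invisible to the network average, or that average is driven only by differences of gradients.
2. With two vectors, nothing is left for momentum. On identical local functions, every iterate is an iterate of gradient descent with some real step-sizes.
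3. We find the optimal exponent of $\kappa$ for every memory size (Table I). The upper bounds hold over digraphs with nonconvex $f_i$, as in [6].

The third item needs a lower bound for centralized gradient descent. For smooth convex functions, Ma and Chen [13] showed that schedules cannot reach Nesterov's rate, and Ye and Liu [14] showed that the silver exponent is almost optimal among positive schedules. Our reduction produces step-sizes of either sign and any size, on strongly convex functions, so we prove that case in full. The plan of chaining two-dimensional components, turning the gradient inside each, and moving on at selected steps is due to this line of work. The recursion in Lemma 2 is a version of the composition rule of [15], [16].

*Notations:* Bold letters denote arrays with one row per agent, and $\nabla f(\mathbf x)$ has rows $\nabla f_i(x_i)$. A bar denotes the average over agents, and $J=\frac1n\mathbf 1\mathbf 1^\top$. We write $|\cdot|$ for the Euclidean norm and $\|\mathbf x\|^2=\frac1n\sum_i|x_i|^2$. The solution of (P1) is $x^*$, and every row of $\mathbf x^*$ equals $x^*$. Finally, $\vartheta=1/\log_2(1+\sqrt2)$.

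## II. Methods with Limited Memory

**Table I.** The smallest $\tau$ for which an exact method needs only $O(\kappa^\tau\log(1/\varepsilon))$ gradients per agent.

| Vectors per agent | $\tau$ | Attained by |
|---|---|---|
| 1 | no exact method | – |
| 2 | $\vartheta\approx0.7864$ | tracking with silver step-sizes |
| 3 or more | $1/2$ | tracking with momentum |

Fix $\sigma\in(0,1)$ and $L,\mu>0$ with $\kappa=L/\mu\ge2$.

**Assumption 1.** The weight matrix $W$ is doubly stochastic, and $W-J$ has spectral norm at most $\sigma$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex.

A *$p$-vector method* has a state $\boldsymbol\xi^k$ made of $p$ arrays in $\mathbb R^{n\times m}$. It starts from $\boldsymbol\xi^0=0$ and runs

$$\mathbf x^k=C_k(W)\boldsymbol\xi^k,\qquad \boldsymbol\xi^{k+1}=A_k(W)\boldsymbol\xi^k+B_k(W)\nabla f(\mathbf x^k).\tag{1}$$

Here $A_k(\lambda)$, $B_k(\lambda)$, $C_k(\lambda)$ are $p\times p$, $p\times1$ and $1\times p$ matrices of real polynomials. Their degrees and coefficients are unrestricted. They may depend on $k,n,\mu,L,\sigma$, but not on $W$, $m$ or the functions. We write $A_k,B_k,C_k$ for their values at $\lambda=1$.

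The method is *exact* if the following hold for all networks and problems satisfying Assumptions 1 and 2.

- **(E1)** $\mathbf x^k\to\mathbf x^*$.
- **(E2)** There is some initial state, which may depend on the network and the problem, from which (1) gives $\mathbf x^k=\mathbf x^*$ for all $k$.

Condition (E2) says that the method is able to stay at the solution. It is the time-varying form of the optimal fixed point in [9] and of fixed-point encoding in [17].

The *complexity* $N(\varepsilon)$ of a method is the least $k$ such that, for all these networks and problems,

$$\|\mathbf x^k-\mathbf x^*\|\le\varepsilon\big(|x^*|+\|\nabla f(\mathbf x^*)\|/L\big).$$

**Remark 1.** UGT, with weight matrices that are polynomials in $W$, is a two-vector method. In the notation of [6], its state is $(\mathbf x^k,\mathbf g^k-\alpha\nabla f(\mathbf x^k))$. The model also allows local steps, multi-consensus, restarts, negative step-sizes and repeated gradient evaluations at old points. Temporary storage between two gradient evaluations is not counted, which only strengthens the lower bound.

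**Remark 2.** Call the coefficient sequence *recurrent* if each of its initial segments reappears infinitely often. Constant and periodic sequences are recurrent. So is almost every i.i.d. sequence from a finite set. For recurrent sequences, (E2) follows from (E1) by Lemma 1. What (E2) excludes are methods such as NEAR-DGD$^+$ [18], which replace tracking by ever longer consensus loops.

## III. Convergence Analysis

We begin with the structure shared by all exact methods. Let $\bar g^k=\frac1n\sum_i\nabla f_i(x_i^k)$.

**Theorem 1.** *For every exact $p$-vector method there is $k_*\in\{0,1,\dots,\infty\}$ with the following properties.*

*(i) For $k<k_*$ there is a nonzero $v_k\in\mathbb R^p$ with $C_lA_{l-1}\cdots A_kv_k=0$ for all $l\ge k$. If $k=k_*-1$, then $A_kv_k=0$.*

*(ii) For $k\ge k_*$ there are $s_k\in\ker C_k$ such that, in every run, $\zeta^k=\bar\xi^k-s_k\bar g^k$ satisfies*

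$$\bar x^k=C_k\zeta^k,\qquad\zeta^{k+1}=A_k\zeta^k+s_{k+1}(\bar g^k-\bar g^{k+1}).\tag{2}$$

*Moreover, $p\ge2$.*

Case (i) describes a dual variable that is read only through $I-W$. Case (ii) is the gradient-difference form, and it covers UGT. Neither case by itself forbids using the extra vector for momentum during part of the run. The next theorem does.

**Theorem 2.** *For every exact two-vector method and every $k$, there are $r\le k$ and real numbers $\alpha_0,\dots,\alpha_{r-1}$ with the following property. Whenever $f_1=\dots=f_n=F$, every row of $\mathbf x^k$ equals $y_r$, where*

$$y_0=0,\qquad y_{j+1}=y_j-\alpha_j\nabla F(y_j).\tag{3}$$

Our main result is the following lower bound.

**Theorem 3.** *For every $\tau\in(0,\vartheta)$ there is $c>0$, depending only on $\tau$, such that every exact two-vector method satisfies*

$$N(\varepsilon)\ge c\,\kappa^{\tau}\qquad\text{for all }\varepsilon\le c.$$

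The exponent cannot be improved, and one more vector removes the obstruction.

**Theorem 4.** *There is an exact two-vector method with $N(\varepsilon)=O(\kappa^\vartheta\log(1/\varepsilon))$, and an exact three-vector method with $N(\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$, for all $\varepsilon\le1/2$. The implied constants are absolute. Both methods are periodic, and their number of communication rounds per iteration depends only on $\kappa$ and $\sigma$.*

Together with the classical $\Omega(\sqrt\kappa)$ lower bound for first-order methods [19], these theorems give Table I. The three-vector rate is essentially known from [8]. We include it because the same short proof covers it.

**Remark 3.** On quadratic problems, the proof of Theorem 4 also works with Chebyshev step-sizes [11], and gives $O(\sqrt\kappa\log(1/\varepsilon))$ with two vectors. The barrier therefore comes from non-quadratic functions.

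**Remark 4.** Theorem 3 fixes the exponent of $\kappa$ but does not contain the factor $\log(1/\varepsilon)$. It does restrict linear rates. A relative error bound $K(1-1/T)^k$ with $K\ge2$ forces $T\log K=\Omega(\kappa^\tau)$, so prefactors as large as $\exp(\kappa^{o(1)})$ do not help. We count gradient evaluations only, and have not optimized the communication in Theorem 4.

All proofs are given in the appendix.

## IV. Conclusion

Every exact linear method has a tracking structure, and with two vectors this structure leaves no room for momentum. Scheduling improves the exponent of $\kappa$ to $\log_{1+\sqrt2}2$ and no further, while a third vector gives full acceleration. We leave open whether the lower bound holds with the factor $\log(1/\varepsilon)$, and whether coefficients that adapt to the observed gradients can avoid it.

## Appendix

Auxiliary symbols are local to each part unless stated otherwise.

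### A. Exactness and the tracking structure

**Lemma 1.** *For a recurrent coefficient sequence, (E1) implies (E2).*

*Proof.* A run that stays at $\mathbf x^*$ sees only the gradients $\nabla f_i(x^*)$. We may therefore replace $f_i$ by $\frac\mu2|x-x^*|^2+\langle\nabla f_i(x^*),x\rangle$. The strings $(\mathbf x^0,\dots,\mathbf x^K)$ produced from arbitrary initial states then form an affine subspace, which is closed.

Whenever the first $K+1$ coefficient triples reappear at time $k$, the string $(\mathbf x^k,\dots,\mathbf x^{k+K})$ of the actual run lies in this subspace. By (E1), so does $(\mathbf x^*,\dots,\mathbf x^*)$. The initial states producing this string form a nonempty affine subspace that decreases with $K$. The dimension is finite, so these subspaces have a common point. ∎

*Proof of Theorem 1.* Apply (E2) with $m=1$ and $f_i=\frac\mu2(x-1)^2$, and average the states. This gives vectors $t_k\in\mathbb R^p$ with

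$$t_{k+1}=A_kt_k,\qquad C_kt_k=1.\tag{4}$$

Next apply (E2) with $W=\lambda I+(1-\lambda)J$, $\lambda\in[0,\sigma]$, and $f_i=\frac\mu2x^2+b_ix$, where $b\ne0$ and $\sum_ib_i=0$. Here $x^*=0$ and $b^\top W=\lambda b^\top$. Projecting the states on $b$ shows that

$$s_{k+1}(\lambda)=A_k(\lambda)s_k(\lambda)+B_k(\lambda),\qquad C_k(\lambda)s_k(\lambda)=0\quad(k\ge0)\tag{5}$$

has a solution for every $\lambda\in[0,\sigma]$.

System (5) is linear in the $p$ unknowns $s_0(\lambda)$ and has polynomial coefficients. The ranks of its coefficient and augmented matrices over the field $\mathbb R(\lambda)$ equal their ranks at all but finitely many $\lambda$. Hence (5) has a solution in rational functions, which we fix.

Let $k_*$ be the first $k$ for which $s_k(\lambda)$ has no pole at $1$, or $\infty$ if there is none. By (5), no later $s_k(\lambda)$ has a pole there.

For $k<k_*$, let $e\ge1$ be the order of the pole and let $v_k=\lim_{\lambda\to1}(\lambda-1)^es_k(\lambda)$. By (5), $(\lambda-1)^es_l(\lambda)\to A_{l-1}\cdots A_kv_k$ for $l\ge k$. This limit lies in $\ker C_l$, and it is zero for $l=k_*$. This proves (i).

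For $k\ge k_*$ put $s_k=s_k(1)$. Averaging (1) gives $\bar x^k=C_k\bar\xi^k$ and $\bar\xi^{k+1}=A_k\bar\xi^k+B_k\bar g^k$. With (5), this yields (2).

If $p=1$, then (4) gives $\ker C_k=\{0\}$. Hence $k_*=0$ and all $s_k=0$. Then $\bar x^k=0$ in every run, contradicting (E1). ∎

### B. Reduction to gradient descent

*Proof of Theorem 2.* Let all $f_i=F$ and write $g=\nabla F$. All agents then hold the same values $x^k$ and $\xi^k$. By (4), $\ker C_k$ is a line. Let $v_k$ span it, taking the vector of Theorem 1 when $k<k_*$, and write $\xi^k=t_kx^k+v_kz^k$.

For $k<k_*$, Theorem 1(i) gives $x^{k+1}=x^k+C_{k+1}B_k\,g(x^k)$. This is a gradient step, so the theorem holds for $k\le k_*$.

For $k\ge k_*$, write $s_k=\omega_kv_k$ and $A_kv_k=a_kt_{k+1}+c_kv_{k+1}$, and put $d^k=z^k-\omega_kg(x^k)$. Then (2) becomes

$$x^{k+1}=x^k+a_kd^k,\qquad d^{k+1}=c_kd^k+\omega_{k+1}\big(g(x^k)-g(x^{k+1})\big).\tag{6}$$

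We claim that for each $k\ge k_*$,

$$x^k=y-h\,g(y),\qquad d^k=\gamma\,g(y).\tag{7}$$

Here $y=y_r$ is given by (3) with nonzero step-sizes, $r\le k$, and $r<k$ if $h\ne0$. All the scalars are independent of $F$ and $m$. The claim implies the theorem.

If $k_*=0$, the claim holds at $k=0$ with $y=0$ and $h=0$. For the induction, write $x=x^k$, $x'=x^{k+1}$, $d'=d^{k+1}$ and $\omega=\omega_{k+1}$. By (6) and (7),

$$x=y-h\,g(y),\quad x'=y-h'g(y),\quad d'=\gamma'g(y)+\omega\big(g(x)-g(x')\big).\tag{8}$$

These formulas also hold for $k=k_*-1$, with $y=x^k$ and $h=0$, because $A_kv_k=0$ makes $z^{k+1}$ a multiple of $g(x^k)$. This starts the induction when $k_*>0$.

If $\omega=0$ or $h=h'$, the claim holds at $k+1$. So assume $\omega(h'-h)\ne0$. Consider the list $y_0,\dots,y_r,x,x'$, where $x$ is identified with $y$ if $h=0$, and $x'$ with $y$ if $h'=0$. Collect the terms of $d'$ accordingly. If only $g(x')$ remains, the claim holds with $x'$ as the new $y$.

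Otherwise, $g(w)$ has a nonzero coefficient in $d'$ for some listed point $w$ other than $x'$. We show that this contradicts (E1).

*Step 1: the method never returns to the other listed points.* Take $m=1$ and $g(x)=qx-1$, and regard all quantities as polynomials in $q$. Then $g(y_j)=-\prod_{i<j}(1-\alpha_iq)$ has degree $j$, while

$$g(x)=(1-hq)g(y),\qquad g(x')=(1-h'q)g(y).$$

So the listed points are distinct polynomials of degree at most $r$, with nonzero gradients. On the other hand, $d'=(\gamma'+\omega(h'-h)q)\,g(y)$ has degree $r+1$.

By (6), $d^{l+1}=(c_l-\omega_{l+1}a_lq)d^l$. Hence $d'$ divides $x^l-x'$ for every $l>k$. Comparing degrees, no such $x^l$ equals a listed point other than $x'$.

Fix $q\in(\mu,L)$ outside the countably many roots of the nonzero polynomials involved. By (E1), the set $Z=\{x^l:l>k\}\cup\{1/q\}$ is compact. The listed points other than $x'$ are distinct and lie outside $Z$.

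*Step 2: a perturbation that the method cannot detect.* Assign new gradient values to the listed points. Add a small $\delta\neq0$ at $x'$. Add at $w$ the multiple of $\delta$ that leaves $d'$ unchanged. Keep the other values. Recomputing the listed points from (3) and (8) moves each of them by $O(\delta)$.

Choose a smooth function $\psi$ such that $\tilde g=g+\psi$ takes the assigned values at the moved points. We take $\psi$ constant on a fixed neighborhood of $Z$, and constant on a fixed neighborhood of each listed point outside $Z$. These constants are $O(\delta)$, so we can arrange $\sup|\psi'|=O(\delta)$. For small $\delta$, $\tilde g$ is therefore the gradient of a function satisfying Assumption 2.

On this function, the method reaches $x'+\delta'$ at time $k+1$, with $\delta'=O(\delta)$ and the same $d'$. Recursion (6) uses only gradient differences, and $\psi$ is constant near $Z$. So all later iterates are $x^l+\delta'$. Their gradients are $g(x^l)+\delta$, which tend to $\delta\ne0$. This contradicts (E1). ∎

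### C. The lower bound

By scaling, let $\mu=1$, and put $a=2/(\kappa-1)$. Given $\tau<\vartheta$, fix $\theta\in(1,2]$ such that

$$\rho:=\log_2\big(1+\sqrt{1+\theta}\big)<1/\tau,\qquad\text{and let}\quad Q=\big(1-2^{1-1/(\rho\tau)}\big)^{-\rho}.$$

We will cut the step-size sequence into blocks. A block of size $u$ followed by a step of length $\eta$ will multiply the error by at least $\eta/(\theta u)$. Lemma 2 chooses the cuts, and Lemma 3 builds the function for one block.

Consider a path whose nodes $0,\dots,R$ have weights $w_i>0$ and whose links have lengths $\eta_1,\dots,\eta_R\ge0$. Cutting a set $T$ of links leaves $|T|+1$ *blocks*. The *size* $u(B)$ of a block is the sum of its weights and link lengths. Define

$$\operatorname{cost}(T)=\theta^{|T|}\,\frac{\prod_Bu(B)}{\prod_{j\in T}\eta_j}\in(0,\infty],\qquad S(B)=\sum_{i\in B}w_i^{1/\rho}.$$

**Lemma 2.** *$\min_T\operatorname{cost}(T)\le S^\rho$, where $S=\sum_{i=0}^Rw_i^{1/\rho}$.*

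*Proof.* We use induction on $R$, the case $R=0$ being trivial. The minimum cost is continuous in $\eta$. Cutting link $j$ and applying the induction hypothesis to both sides bounds it by $\theta S^{2\rho}/\eta_j$. It therefore attains its maximum over $\eta$, and we may assume that $\eta$ is a maximizer.

Adding a cut $j$ multiplies the cost by

$$\frac{\theta u'u''}{\eta_j(u'+\eta_j+u'')},$$

where $u',u''$ are the sizes of the two new blocks. This factor is strictly increasing in $u'$ and $u''$. For optimal sets $T,T'$, add the elements of $T\setminus T'$ one at a time to $T\cap T'$ and to $T'$. This gives

$$\operatorname{cost}(T\cup T')\operatorname{cost}(T\cap T')\le\operatorname{cost}(T)\operatorname{cost}(T'),$$

with strict inequality if $T,T'$ are nonempty and disjoint. So any two nonempty optimal sets meet, and their intersection is optimal.

By maximality, no small change of $\eta$ raises the costs of all optimal sets. This has three consequences.

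- A nonempty optimal set exists, since otherwise we could increase $\eta_1$. Let $T_1$ be the smallest one.
- The empty set is optimal, since otherwise we could shorten a link of $T_1$.
- $T_1$ has one element. Otherwise we could spread two of its lengths apart, so that their sum rises and their product falls.

Let $T_1=\{j\}$, with block sizes $u',u''$. The optimal cost is $u=u'+\eta_j+u''=\theta u'u''/\eta_j$, so

$$\frac{u'}u+\frac{u''}u+\theta\,\frac{u'u''}{u^2}=1.\tag{9}$$

Neither block benefits from further cuts. By induction, $u'\le(xS)^\rho$ and $u''\le((1-x)S)^\rho$ for some $x\in(0,1)$. Thus (9) gives $u\le S^\rho$, provided that $x^\rho+(1-x)^\rho+\theta x^\rho(1-x)^\rho\le1$. This is equivalent to

$$(1+\theta x^\rho)\big(1+\theta(1-x)^\rho\big)\le1+\theta.$$

Equality holds at $x=0$ and $x=1/2$. On $(0,1/2]$, the derivative of the left side has the sign of

$$(1-x)^{1-\rho}-x^{1-\rho}+\theta(1-2x).$$

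This function is concave there and vanishes at $1/2$. Hence it cannot change sign from positive to negative, and the maximum over $[0,1/2]$ is at an endpoint. Symmetry completes the proof. ∎

We now fix further constants, all depending only on $\tau$. Take $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)^4\ge1/\theta$. Take an integer $M$ and an angle $\phi>0$ with $M\phi<\pi/2$ and $(\cos\phi)^M\sin M\phi\ge1-\varepsilon$. Define

$$v_j=(\cos\phi)^j(\cos j\phi,\,-\sin j\phi)\quad(0\le j\le M),\qquad\Delta_j=v_j-v_{j-1}.$$

Then $|\Delta_j|\le1$, $\sum_j|\Delta_j|\le2$, and $\langle\Delta_i,v_j\rangle=|\Delta_i||v_j|\sin((j-i)\phi)$. So there is $\gamma\in(0,1]$ such that every $v_j$ has first coordinate at least $\gamma$, and

$$\langle\Delta_i,v_j\rangle\le-\gamma\ \ (j<i),\qquad\langle\Delta_i,v_i\rangle=0,\qquad0\le\langle\Delta_i,v_j\rangle\le1\ \ (j>i).\tag{10}$$

Put $\ell_1=\gamma\varepsilon/16$. For $j=1,\dots,M$, choose $\delta_j>0$ with

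$$\delta_j+\sum_{k\ge1}\min\{\delta_j,\,2Q^2k^{-\rho}\}<\ell_j,\tag{11}$$

which is possible since $\rho>1$, and put $\ell_{j+1}=\gamma\delta_j/4$. Finally, let $\Lambda=6/\ell_{M+1}$.

**Lemma 3.** *Let $\Lambda a\le u\le\gamma\varepsilon/32$, $D>0$, $\Theta\ge0$ and $G=(1-\varepsilon)D/u$. Suppose that*

$$\Theta+D\le\gamma G/4.\tag{12}$$

*Let $0=t_0<\dots<t_r=s\le u$, where the $k$-th largest of the differences $t_i-t_{i-1}$ is at most $2Q^2uk^{-\rho}$. Then there are $\beta_1\le\dots\le\beta_M$ among the $t_i$, and a convex function $\varphi$ on $\mathbb R^2$ with $(1/a)$-Lipschitz gradient, with the following properties. Put*

$$z_j(t)=(\Theta+D,0)-tGv_0-G\sum_{i=1}^j(t-\beta_i)\Delta_i.$$

*Let $Y$ be the second coordinate of $z_M(s)$, and let $\Theta'=Y+6aG$.*

*(a) Let $\hat t\in\{t_0,\dots,t_r\}$, $t\le\hat t$ and $j=\#\{i:\beta_i\le\hat t\}$. Then $z=z_j(t)$ satisfies $z+\nabla\varphi(z)=(1-t)Gv_j$. Its first coordinate is at least $\Theta+\varepsilon D$, and its second is at most $Y$.*

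*(b) $\nabla\varphi(x,0)=0$ for $x\le\Theta$.*

*(c) $\partial_y\varphi(x,y)=0$ for all $x$ and all $y\ge\Theta'$. Also $0\le\Theta'\le Gu$.*

*Proof.* *Step 1: the path.* Each window $[s-\ell_ju,s]$ contains an open interval $I_j$ of length $\delta_ju$ that avoids all the $t_i$. Otherwise the $t_i$ would split the window into pieces shorter than $\delta_ju$. All pieces except the leftmost have lengths of the form $t_i-t_{i-1}$, and summing contradicts (11).

Let $o_j$ be the midpoint of $I_j$, and let $\beta_j$ be the first $t_i$ to the right of $I_j$. Then $\beta_j\ge s-\ell_ju$. Since $\ell_{j+1}<\delta_j$, the interval $I_j$ starts before $I_{j+1}$, so $\beta_j\le\beta_{j+1}$.

For $t\le s$, let $z(t)=z_j(t)$ with $j=\#\{i:\beta_i\le t\}$. This is a continuous path with velocities $-Gv_j$. A point in (a) has the form

$$z(\hat t)+(\hat t-t)Gv_j.\tag{13}$$

Its first coordinate is at least that of $z(s)$, which is at least $\Theta+D-Gu=\Theta+\varepsilon D$. Its second coordinate is at most $Y$. The path is horizontal until $\beta_1$, so $0\le Y\le\ell_1Gu$. Put $\varrho=3aG$. Then $2\varrho\le\ell_{M+1}Gu$, and $0\le\Theta'\le Gu$.

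*Step 2: the function.* Let $c_j=z_j(1)$ and $\beta_0=0$. Then $-c_j=(1-\beta_j)Gv_j-z(\beta_j)$. By (12), this vector has first coordinate at least $\gamma G/2$, second coordinate at most $0$, and norm at most $2G$. Define the affine functions

$$\psi_0(z)=\ell_1G^2u-\langle c_0,z-z(s)\rangle,\qquad\psi_j=\psi_{j-1}+(1-\beta_j)G\chi_j,$$

where $\chi_j(z)=\langle\Delta_j,z-z(o_j)\rangle$. They satisfy $\nabla\psi_j=-c_j$. Let

$$\Phi(x,y)=\max\Big\{0,\ \max_j\psi_j\big(x,\min\{y,Y+\varrho\}\big)\Big\}.$$

Each $\psi_j$ is nonincreasing in $y$, so $\Phi$ is convex. It is also $2G$-Lipschitz.

Let $\varphi$ be the Moreau envelope of $\Phi$ with parameter $a$. Then $\nabla\varphi$ is $(1/a)$-Lipschitz, and $\nabla\varphi(z)\in\partial\Phi(z')$ for some $z'$ with $|z'-z|\le2aG<\varrho$. Since $\Phi$ does not depend on $y$ above $Y+\varrho$, this proves (c).

*Step 3: proof of (a).* We find the sign of each $\chi_i$ at the point (13), using (10).

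If $i>j$, then $\hat t\le o_i-\delta_iu/2$. On $[\hat t,o_i]$, the function $\chi_i(z(\cdot))$ increases at rate at least $\gamma G$ and ends at zero. The last term of (13) cannot increase $\chi_i$. Hence $\chi_i\le-\gamma\delta_iGu/2$.

If $i\le j$, then $\chi_i(z(\cdot))$ gains at least $\gamma\delta_iGu/2$ on $[o_i,\beta_i]$. It then stays constant until $\beta_{i+1}$, or until $s$ if $i=M$. Afterwards it loses at most $\ell_{i+1}Gu=\gamma\delta_iGu/4$. The last term of (13) cannot decrease $\chi_i$. Hence $\chi_i\ge\gamma\delta_iGu/4$.

Both margins exceed $\varrho$, so $\psi_j=\max_i\psi_i$ on the ball of radius $\varrho$ about the point. The vector $-c_0$ points along the positive first axis, so $\psi_0\ge\ell_1G^2u-2G\varrho>0$ on this ball. The ball also lies in $\{y\le Y+\varrho\}$. Therefore $\Phi=\psi_j$ there, and $z+\nabla\varphi(z)=z_j(t)-z_j(1)=(1-t)Gv_j$.

*Step 4: proof of (b).* Since $|z(s)-z(o_i)|\le\ell_1Gu$, we have $\psi_j(z(s))\le3\ell_1G^2u$. Moving from $z(s)$ to $(x,0)$ with $x\le\Theta$ lowers the first coordinate by at least $\varepsilon Gu$, and the second by at most $\ell_1Gu$. So within distance $\varrho$ of $(x,0)$,

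$$\psi_j\le(6\ell_1-\gamma\varepsilon/2)\,G^2u<0.$$

Thus $\Phi=0$ there, which proves (b). ∎

*Proof of Theorem 3.* Let $1\le N\le c\kappa^\tau$, and let $\alpha_0,\dots,\alpha_{N-1}$ be any real step-sizes. We construct a $1$-strongly convex, $\kappa$-smooth $F$ with minimizer $0$, and a unit vector $x^0$, such that gradient descent has $|x^N|\ge\varepsilon/Q$. After translating $x^0$ to the origin, Theorem 2 gives the result, provided $c<\varepsilon/Q$. The case of zero steps is trivial.

*Step 1: records.* Let $k_0=0$. Given $k_{i-1}$, let $k_i$ be the first $k\in(k_{i-1},N]$ with

$$\prod_{l=k_{i-1}}^{k-1}(1-\alpha_l)<1,$$

and write this product as $1-\eta_i$. The process stops after some $R\le N$ steps. It gives a path with nodes $0,\dots,R$ and link lengths $\eta_i>0$.

*Step 2: cuts.* Let $2^H$ be the least power of two exceeding $R$, and let $\nu$ be the 2-adic valuation. Give node $i$ the weight

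$$w_i=\Lambda a\,2^{\nu(2^H-R+i)/\tau}.$$

The largest weight is $w_R$. An interval of integers whose largest valuation is $\nu_*$ contains at most $2^{\nu_*-e}$ integers of valuation $e$. Summing a geometric series gives, for every interval $B$ of nodes,

$$S(B)^\rho\le Q\max_{i\in B}w_i\le Q\,u(B).\tag{14}$$

Put $\bar u=Qw_R$. Then $\bar u\le Q\Lambda a(2N)^{1/\tau}$, and $a\le4/\kappa$. So $\bar u\le\gamma\varepsilon/32$ if $c$ is small enough.

Let $T$ have minimum cost. Lemma 2 and (14) give $\operatorname{cost}(T)\le\bar u$. We need three more facts.

First, no block $B$ benefits from further cuts. By Lemma 2, its size $u$ satisfies $\Lambda a\le u\le S(B)^\rho\le\bar u$.

Second, let $\eta_{(k)}$ be the length of the $k$-th longest link in $B$. Cut the $k$ longest links and apply Lemma 2 to the $k+1$ parts. The arithmetic–geometric mean inequality and (14) give

$$u\le\frac{\theta^k}{\eta_{(k)}^k}\Big(\frac{S(B)}{k+1}\Big)^{\rho(k+1)},\qquad\text{hence}\qquad\eta_{(k)}\le2Q^2uk^{-\rho}.\tag{15}$$

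Third, let a cut link of length $\eta$ separate blocks of sizes $u,u'$. Restoring it does not lower the cost, so $uu'\le\eta(u+\eta+u')$. It follows that $\eta\ge\min\{u,u'\}/3$, and therefore

$$\eta\ge\Lambda a/3,\qquad uu'/\eta\le3\bar u.\tag{16}$$

*Step 3: one component per block.* A block with nodes $i,\dots,i'$ covers the iterations $k_i\le k<k_{i'+1}$. The last block runs through $k=N$. Within a block, put

$$t(k)=1-\prod_{l=k_i}^{k-1}(1-\alpha_l).$$

At the times $k_i,\dots,k_{i'}$ it takes values $0=t_0<\dots<t_r=s\le u$, whose differences are at most the corresponding link lengths. At any other time in the block, $t(k)$ is at most the latest of these values. By (15), the $t_i$ satisfy the hypothesis of Lemma 3.

Apply Lemma 3 to the blocks in order, starting with $\Theta=0$ and $D=1$, for which (12) holds. Suppose that the current block is followed by a cut link of length $\eta$ and a block of size $u'$. For that block, use the number $\Theta'$ from Lemma 3, and define $D'$ by letting $\Theta'+D'$ be the second coordinate of $z_M(s+(1-s)\eta)$. By (16), $s\le\varepsilon$ and $\Lambda\ge96/\varepsilon$,

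$$D'\ge(1-\varepsilon)^2G\eta-6aG\ge(1-\varepsilon)^3G\eta\ge\frac{\eta}{\theta u}\,D.\tag{17}$$

The next value $G'=(1-\varepsilon)D'/u'$ is at least $G\eta/(2u')$. Hence

$$\frac{\Theta'+D'}{G'}\le\frac{2uu'}\eta+2u'\le8\bar u\le\frac\gamma4.$$

So (12) holds again and the construction continues.

*Step 4: the trajectory.* Number the blocks $b=0,\dots,|T|$, with data $\Theta_b,D_b,\varphi_b$. On $\mathbb R^{|T|+2}$ define

$$F(x)=\tfrac12|x|^2+\sum_b\varphi_b(x_b,x_{b+1}),\qquad x^0=(1,0,\dots,0).$$

Each coordinate occurs in at most two components, so $F$ is $1$-strongly convex with smoothness constant $1+2/a=\kappa$. Its minimizer is $0$ by Lemma 3(b).

We claim that during block $b$, the coordinates beyond $b+1$ vanish and $(x_b,x_{b+1})=z_j(t(k))$. Here $j$ is as in Lemma 3(a), with $\hat t$ the latest of the values $t_0,\dots,t_r$ reached so far. The claim holds at $k=0$.

Assume it at time $k$. Then $x_b\ge\Theta_b$, so by (c) the component $\varphi_{b-1}$ does not act on $x_b$. This holds whatever values the earlier coordinates have. Also $x_{b+1}\le\Theta_{b+1}$, so by (b) all later components have zero gradient.

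By (a), a gradient step therefore moves $z_j(t)$ to $z_j(t+\alpha_k(1-t))=z_j(t(k+1))$. If $j$ increases at this step, every newly counted $\beta_i$ equals $t(k+1)$, so the claim persists. The last step of a non-final block has $j=M$ and lands at $t=s+(1-s)\eta$. There $(x_{b+1},x_{b+2})=(\Theta_{b+1}+D_{b+1},0)$, which starts the next block. This proves the claim.

The last block contains node $R$, so its size $u_{\rm last}$ is at least $w_R$. By Lemma 3(a) and (17),

$$|x^N|\ge\varepsilon D_{|T|}\ge\varepsilon\,\frac{u_{\rm last}}{\operatorname{cost}(T)}\ge\frac\varepsilon Q.\qquad∎$$

### D. The upper bounds

*Proof of Theorem 4.* By scaling, let $L=1$. Consider a centralized method with $q$ vectors and period $P$,

$$w^{k+1}=A_kw^k+B_k\nabla F(w_1^k),\qquad A_k\mathbf 1=\mathbf 1.$$

Suppose that each period divides the distance from $w$ to $w^*=(x^*,\dots,x^*)$ by at least $4$. Two such methods are available.

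- For $q=1$, take the silver schedule of length $P=2^j-1$. It satisfies $F(x^P)-F(x^*)\le|x^0-x^*|^2/P^{1/\vartheta}$ for every convex $1$-smooth $F$ [12]. By strong convexity, $P=O(\kappa^\vartheta)$ suffices.
- For $q=2$, take Nesterov's method, restarted every $P$ steps. It satisfies $F(x^P)-F(x^*)\le2|x^0-x^*|^2/(P+1)^2$ [20], so $P=O(\sqrt\kappa)$ suffices.

Add one tracking vector $\mathbf z$, start from zero, and run

$$\mathbf x^k=\mathbf w_1^k,\qquad\mathbf g^k=\mathbf z^k+\nabla f(\mathbf x^k),$$

$$\mathbf w^{k+1}=W^r(A_k\mathbf w^k+B_k\mathbf g^k),\qquad\mathbf z^{k+1}=W^r\mathbf g^k-\nabla f(\mathbf x^k).$$

This is a $(q+1)$-vector method. For $q=1$ it is adapt-then-combine gradient tracking with scheduled step-sizes. The average of $\mathbf z^k$ is always zero. The state in which every agent holds $w^*$ and $\mathbf z=-\nabla f(\mathbf x^*)$ is fixed, which gives (E2).

At the start of a period, let

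$$e_1=|\bar w-w^*|,\qquad e_2=\|\mathbf w-J\mathbf w\|,\qquad e_3=\|\mathbf z+\nabla f(\mathbf x^*)\|.$$

Let $e_i^+$ denote the values one period later.

First replace $W^r$ by $J$. Then $\mathbf z$ has no influence on $\mathbf w$, and a consensual $\mathbf w$ follows the centralized method. Since all updates are Lipschitz,

$$e_1^+\le e_1/4+Ke_2,\qquad e_2^+=0,\qquad e_3^+\le K(e_1+e_2),$$

where $K\ge1$ depends only on $\kappa$.

Now restore $W^r$. The matrix $W^r-J$ has norm at most $\sigma^r$, and it annihilates the arrays being mixed at the fixed state. After enlarging $K$, each $e_i^+$ therefore changes by at most $K\sigma^r(e_1+e_2+e_3)$.

Put $V=e_1+8Ke_2+e_3/(8K)$. With $J$ we have $V^+\le3V/8$. So with $W^r$ we have $V^+\le V/2$ once $r$ is large in terms of $\kappa$ and $\sigma$. Errors within a period are bounded by a fixed multiple of $V$, which gives (E1).

Finally, $\|\mathbf x-\mathbf x^*\|\le V$ at the start of each period, and initially $V\le2(|x^*|+\|\nabla f(\mathbf x^*)\|)$. Hence $N(\varepsilon)\le P\lceil\log_2(2/\varepsilon)\rceil$. ∎
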